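# A Rayleigh quotient iteration for non-normal matrices with a sharp, gap-independent angle condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an approximate eigenvector, or an approximate invariant subspace of dimension $p$, is enough to locate its target in an arbitrary complex square matrix. Suppose that the largest angle between the approximation and the target is smaller, by a known margin, than the smallest angle between the approximation and a complementary invariant subspace. We construct a regularised Rayleigh quotient iteration whose residual then decays at a linear rate depending only on this margin and on $p$. Its block Rayleigh quotient approximates the restriction of the matrix to the target, up to similarity, at the same rate. No spectral gap, diagonalisability or resolvent bound is assumed. If the two parts of the spectrum are disjoint, the iterates converge to the target, and they do so quadratically when safeguarded Newton steps are included. The angle condition cannot be relaxed to equality. For a single eigenvalue of a matrix of norm at most one and a fixed margin, accuracy $\varepsilon$ costs $O(\log(1/\varepsilon))$ solves with a complex-shifted Hermitian dilation. In contrast, every deterministic algorithm that uses products and exact shifted solves with the matrix and its adjoint needs $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ of them in the worst case.

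## 1. Introduction

Eigenvalue computations often begin with some knowledge of the shape of the wanted mode and little knowledge of the surrounding spectrum. Rayleigh Quotient Iteration (RQI) and Newton's method are the usual tools for refining such a guess, but their convergence theory requires an initial error that is small relative to the eigenvalue gap. For non-normal matrices the gap is replaced by Stewart's separation $\operatorname{sep}$. This can be exponentially small in the dimension, even for a perfectly conditioned eigenvalue far from all others.

For Hermitian matrices, Friess, Gilbert and Scheichl [6] proposed a Projected RQI (PRQI), which amounts to giving the shift an imaginary part determined by the residual. In their experiments, success depends mainly on the initial angle and much less on the gap. Their convergence theorem nevertheless needs a gap-dependent starting condition that is stronger than the one for classic RQI. We take up the question behind their work for general matrices: *how accurate must an approximate eigenvector be for its eigenvalue to be computed quickly, whatever the rest of the matrix looks like?*

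Two features of the Hermitian problem are lost in this generality. No direction in the complex plane is known to be free of spectrum, and there is no orthogonal eigenbasis in which to follow the error. We address the first difficulty by applying the imaginary shift to a Hermitian dilation,

$$
\begin{pmatrix}0&A-\mu I\\ (A-\mu I)^*&0\end{pmatrix}+i\gamma I. \tag{1.1}
$$

For the second, we use the projection $I-uu^*$ associated with the initial vector $u$ to define an indefinite inner product. The Rayleigh quotient, the residual and the normalisation are all taken in this inner product.

More precisely, let $v$ be an eigenvector of $A\in\mathbb C^{n\times n}$ for a simple eigenvalue $\lambda$, and let $\mathcal W$ be the span of all other generalised eigenvectors. Suppose that

$$
\angle(u,v)<\angle(u,\mathcal W), \tag{1.2}
$$

and that a positive lower bound on the difference is known. We prove the following.

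1. The eigenvalue error falls below $\varepsilon$ times the initial residual in $O(\log(1/\varepsilon))$ steps, each requiring a bounded number of solves with (1.1). The constant depends only on the known margin. The result extends to $p$-dimensional invariant subspaces, including defective ones, with $O(p\log(p/\varepsilon))$ linear least-squares solves (Theorem 3.2 and Corollary 3.6).
2. Condition (1.2) is sharp. At equality the target is no longer determined by the data. In terms of the norm $\kappa$ of the spectral projector, the optimal radius around the target is $\frac12\arcsin(1/\kappa)$ (Propositions 2.1 and 4.1).
3. Ordinary shifted solves cannot replace (1.1) in a deterministic method. For $\|A\|\le1$, such a method needs $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ products and solves in the worst case, even if $u$ is within a small fixed angle of both the right and the left eigenvector (Theorem 4.2). This is tight up to the logarithm, since $O(1/\varepsilon)$ products alone suffice (Corollary 3.7).

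The classical refinement methods are analysed by Stewart [13], Chatelin [4] and Demmel [5]. Their guarantees hold in neighbourhoods that depend on the separation, as do those for the two-sided Grassmann RQI [2] and the recent randomised Jacobi–Davidson method [7]. Absil, Sepulchre, Van Dooren and Mahony [1] used residual-dependent damping to enlarge basins of attraction for symmetric matrices. Shen [12] proved that, for any matrix, the local minimisers of the Euclidean residual are eigenvectors, which does not determine the eigenvector reached or the rate. We know of no earlier result for general matrices in which both the starting condition and the rate are independent of the separation.

The residual-dependent imaginary shift is taken from [6]. Penalising the step, and the distance to the initial guess, are ideas from the theory of ill-posed problems [3, 8]. The key inequality (3.3) is a Lyapunov inequality of the kind used in inertia theory [10], and the lower bound builds on the resisting-oracle technique of [9]. The main new observation is that, in the indefinite inner product, the unknown spectral projector supplies a descent direction whose quality does not depend on the spectrum.

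Section 2 recalls the classical setting and states our assumption. Section 3 introduces and analyses the iteration, and Section 4 contains the two negative results. Arithmetic is exact throughout.

## 2. Classic Refinement of Invariant Subspaces

Let $A\in\mathbb C^{n\times n}$ and $\mathbb C^n=\mathcal V\oplus\mathcal W$, where both subspaces are invariant under $A$ and $1\le p=\dim\mathcal V<n$. We call $\mathcal V$ the *target*. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. The separation is

$$
\operatorname{sep}=\min\{\|A\Xi-\Xi A\|_F:\ \Xi:\mathcal V\to\mathcal W\text{ linear},\ \|\Xi\|_F=1\}.
$$

It is positive exactly when $A|_{\mathcal V}$ and $A|_{\mathcal W}$ have no common eigenvalue.

We write $\operatorname{dist}(\mathcal X,\mathcal V)$ for the sine of the largest principal angle between two $p$-dimensional subspaces. If $\operatorname{sep}>0$, Newton's method for invariant subspaces is locally quadratically convergent; see [4, 5] and [2, Section 6]. That is, its step $\mathcal N$ satisfies

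$$
\operatorname{dist}(\mathcal N(\mathcal X),\mathcal V)\le C_A\operatorname{dist}(\mathcal X,\mathcal V)^2 \tag{2.1}
$$

near $\mathcal V$, where both the neighbourhood and $C_A$ depend on $A$.

Our assumption is purely geometric. The initial approximation is a matrix $U\in\mathbb C^{n\times p}$ with orthonormal columns. Put $\Pi=I-UU^*$, and let $\theta(x)=\arcsin(\|\Pi x\|/\|x\|)$ be the angle between $x\ne0$ and the range of $U$.

**Assumption 1.** There are angles $0<\alpha<\beta<\pi/2$ such that $\theta(v)\le\alpha$ for all nonzero $v\in\mathcal V$ and $\theta(w)\ge\beta$ for all nonzero $w\in\mathcal W$.

For $p=1$ this is (1.2).

**Proposition 2.1.** *Let $\kappa$ be the norm of the projector onto $\mathcal V$ along $\mathcal W$. If the largest principal angle $\theta_0$ between $\operatorname{range}U$ and $\mathcal V$ satisfies $\theta_0<\frac12\arcsin(1/\kappa)$, then Assumption 1 holds.*

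*Proof.* The smallest angle between $\mathcal V$ and $\mathcal W$ is $\arcsin(1/\kappa)$, see [14]. Every nonzero vector in $\operatorname{range}U$ is within $\theta_0$ of $\mathcal V$. The triangle inequality for angles therefore gives $\theta(w)\ge\arcsin(1/\kappa)-\theta_0>\theta_0$ on $\mathcal W$. ∎

**Example 1.** Let $A$ be the direct sum of the scalar $1/2$ and a nilpotent Jordan block of size $n-1$, with target eigenvalue $1/2$. Testing the block on $(1,2^{-1},\dots,2^{2-n})^T$ gives $\operatorname{sep}\le2^{1-n}$. However, $\kappa=1$, so Assumption 1 holds for every initial angle below $45^\circ$ and every $n$.

## 3. Cone Rayleigh Quotient Iteration

Until Section 3.3 we suppose that Assumption 1 holds with known $\alpha$ and $\beta$. We first rescale so that a cone of half-angle $45^\circ$ separates the two invariant subspaces. Define

$$
t=\sqrt{\tan\alpha\tan\beta},\qquad D=UU^*+t^{-1}\Pi,\qquad B=DAD^{-1},\qquad J=I-2\Pi,
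$$

$$
\nu=\frac{\sin(\beta-\alpha)}{\sin(\beta+\alpha)}\in(0,1),\qquad \omega=\frac{\nu^2}{3p}. \tag{3.1}
$$

Since $\tan\theta(Dx)=t^{-1}\tan\theta(x)$ and $x^*Jx=\|x\|^2\cos2\theta(x)$, Assumption 1 becomes

$$
v^*Jv\ge\nu\|v\|^2\quad(v\in D\mathcal V),\qquad w^*Jw\le-\nu\|w\|^2\quad(w\in D\mathcal W). \tag{3.2}
$$

Let $P$ be the projector onto $D\mathcal V$ along $D\mathcal W$, and let $S=2P-I$. Both commute with $B$. Splitting $x=v+w$ accordingly, we obtain

$$
\operatorname{Re}x^*JSx=v^*Jv-w^*Jw\ge\frac\nu2\big(\|x\|^2+\|Sx\|^2\big). \tag{3.3}
$$

In particular, $\|S\|$, $\|P\|$ and $\|I-P\|$ are at most $2/\nu$.

This inequality motivates the method. Replacing $X$ by $e^{\tau S}X$ replaces a residual $R=BX-XM$ by $e^{\tau S}R$. By (3.3), as $\tau$ grows, $X^*JX$ increases and $-R^*JR$ decreases. Thus moving towards the target reduces the relative residual measured with $J$. The algorithm does not know $S$, but a least-squares solve will find a direction that is at least as useful.

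### 3.1 The algorithm

Call $X\in\mathbb C^{n\times p}$ *normalised* if $X^*JX=I$. For such $X$, set

$$
M=X^*JBX,\qquad R=BX-XM,\qquad G=2JXX^*J-J.
$$

By Sylvester's law of inertia there is $X_\perp\in\mathbb C^{n\times(n-p)}$ with $X^*JX_\perp=0$ and $X_\perp^*JX_\perp=-I$. The matrix $T=[X\ \ X_\perp]$, which is needed only in the analysis, satisfies

$$
T^{-1}=\begin{pmatrix}X^*J\\-X_\perp^*J\end{pmatrix},\qquad X_\perp X_\perp^*=XX^*-J,\qquad G^{-1}=TT^*=2XX^*-J. \tag{3.4}
$$

Hence $G$ is positive definite. We write $\langle Y,Z\rangle_G=\operatorname{tr}Y^*GZ$, so that $\|Y\|_G=\|T^{-1}Y\|_F$. Note that $GX=JX$, that $GR=-JR$ because $X^*JR=0$, and that $X^*X\succeq I$. Define

$$
\rho(X)=\|R\|_G=\|X_\perp^*JBX\|_F,\qquad b(X)=\|X\|_F^2 .
$$

A normalised $X$ is *feasible* if $\omega b(X)<1$. Its imaginary shift is then

$$
\gamma(X)=\frac{\rho(X)}{\sqrt{1-\omega b(X)}}. \tag{3.5}
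$$

The quantities $\rho$, $b$ and $\gamma$ depend only on the range of $X$. The denominator keeps the iterates away from the boundary of the cone. The initial matrix $U$ is feasible, since $\omega p<1/3$.

> **Algorithm 3.1 (Cone RQI).** Set $X^{(0)}=U$. For $k=0,1,2,\dots$, with $X=X^{(k)}$:
>
> 1. Compute $M^{(k)}=M$, $R$, $G$ and $\gamma^{(k)}=\gamma=\gamma(X)$. Stop if $\gamma=0$.
> 2. Set $K=X+\gamma^{-2}XR^*GR+\omega(JX-XX^*X)$.
> 3. Find the $Z\in\mathbb C^{n\times p}$ that minimises $\|BZ-ZM\|_G^2+\gamma^2\|Z-K\|_G^2$.
> 4. Set $\widehat X=X+\frac1{21}(Z-X)$ and $X^{(k+1)}=\widehat X(\widehat X^*J\widehat X)^{-1/2}$.
> 5. Optionally, replace $X^{(k+1)}$ by any feasible candidate with a smaller value of $\gamma$.
>
> The $k$th approximation to $\mathcal V$ is the range of $Q^{(k)}=D^{-1}X^{(k)}$.

Step 5 permits a line search or a Newton step. If the algorithm stops, we regard the sequence as constant from then on.

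For $p=1$, write $M=\mu$. Eliminating $y$ shows that Step 3 is equivalent to

$$
\begin{pmatrix}i\gamma G^{-1}&B-\mu I\\(B-\mu I)^*&i\gamma G\end{pmatrix}\begin{pmatrix}y\\Z\end{pmatrix}=\begin{pmatrix}0\\i\gamma GK\end{pmatrix}.
$$

Each of $G-I$, $G^{-1}-I$ and $B-A$ has rank at most two. By the Woodbury formula, Step 3 therefore takes at most nine solves with the single matrix (1.1).

If, in addition, $A$ is Hermitian and $t=1$, the first $Z$ is a multiple of $((A-\mu I)^2+\gamma^2I)^{-1}u$. This is proportional to the difference of the two PRQI solves with shifts $\mu\pm i\gamma$.

To analyse Step 3, fix a feasible $X$ with $\gamma>0$, write $\mathcal LY=BY-YM$, and define

$$
h(Y)^2=\|Y\|_G^2+\gamma^{-2}\|\mathcal LY\|_G^2,
$$

$$
\ell(Y)=2\operatorname{Re}\Big[\gamma^{-2}\langle R,\mathcal LY-RX^*JY\rangle_G+\omega\operatorname{tr}X^*(Y-XX^*JY)\Big].
$$

**Lemma 3.1.** *The correction $Y_*=Z-X$ from Step 3 minimises $\ell(Y)+h(Y)^2$. Consequently,*

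$$
\ell(Y_*)=-2h(Y_*)^2,\qquad h(Y_*)=\max_{Y\ne0}\frac{-\ell(Y)}{2h(Y)}. \tag{3.6}
$$

*Proof.* From $GX=JX$ and $GJX=2JXX^*X-X$ we get

$$
G(K-X)=\gamma^{-2}JXR^*GR+\omega(JXX^*X-X).
$$

Since $\mathcal LX=R$, the objective in Step 3 at $X+Y$ equals a constant plus $\gamma^2(\ell(Y)+h(Y)^2)$. Now (3.6) follows because $\ell$ is real-linear and $h$ is an inner product norm. ∎

### 3.2 Convergence

Let $r=\|\Pi AU\|_F$ be the ordinary initial residual. In this subsection, $C$ denotes constants that depend only on $\alpha$ and $\beta$.

**Theorem 3.2.** *Let $A\in\mathbb C^{n\times n}$ and $U$ satisfy Assumption 1. Then Algorithm 3.1 is well defined, all its iterates are feasible, and*

$$
\gamma^{(k+1)}\le\eta\,\gamma^{(k)},\qquad \eta=1-\frac{\nu^6}{20000\,p}. \tag{3.7}
$$

*Moreover, the following hold.*

*(a) All singular values of $Q^{(k)}$ are at least one, and*
$$\|AQ^{(k)}-Q^{(k)}M^{(k)}\|_F\le C\sqrt p\,\eta^kr.$$

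*(b) There is a matrix $\Lambda^{(k)}$ similar to $A|_{\mathcal V}$ such that*
$$\|M^{(k)}-\Lambda^{(k)}\|_F\le C\sqrt p\,\eta^kr.$$
*For $p=1$, this bounds the error in the target eigenvalue.*

*(c) If $\operatorname{sep}>0$, then*
$$\operatorname{dist}(\operatorname{range}Q^{(k)},\mathcal V)\le Cp\,\eta^kr/\operatorname{sep}.$$

*(d) Suppose that $\operatorname{sep}>0$ and that Step 5 always tries a normalised basis of $D\mathcal N(\operatorname{range}Q^{(k)})$ when one exists. Then the convergence to $\mathcal V$ is asymptotically quadratic.*

Neither $n$ nor $\|A\|$ appears in (a)–(c). The separation enters only the subspace error, where it affects the number of steps logarithmically.

The proof uses three lemmas. The first shows that the correction is never small.

**Lemma 3.3.** *For every feasible $X$ with $\gamma>0$, we have $h(Y_*)^2\ge\nu^6/(288p)$.*

*Proof.* Scale $B$ so that $\gamma=1$, which means $\rho^2+\omega b=1$. We test (3.6) with $Y=SX$. Since $S$ commutes with $B$,

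$$
\mathcal L(SX)=SR.
$$

By (3.3) and $\rho^2=-\operatorname{tr}R^*JR\le\|R\|_F^2$,

$$
2\operatorname{Re}\langle R,SR\rangle_G=-2\operatorname{Re}\operatorname{tr}R^*JSR\le-\nu\rho^2.
$$

Also by (3.3), the Hermitian part of $X^*JSX$ is at least $\frac\nu2X^*X\succeq\frac\nu2I$. Hence

$$
-2\operatorname{Re}\langle R,RX^*JSX\rangle_G\le-\nu\rho^2.
$$

The remaining trace in $\ell(SX)$ is unchanged when $X$ is multiplied on the right by a unitary matrix. We may thus take the columns $x_j$ of $X$ to be orthogonal. Put

$$
b_j=\|x_j\|^2\ge1,\qquad \xi_j=\|x_j\|\,\|Sx_j\|,\qquad q=\sum_jb_j^2=\|X^*X\|_F^2.
$$

A third use of (3.3) gives

$$
2\operatorname{Re}\sum_j\big(x_j^*Sx_j-b_jx_j^*JSx_j\big)\le\sum_j\big(2\xi_j-\nu\xi_j^2-\nu b_j^2\big)\le\frac p\nu-\nu q.
$$

Combining these estimates with $b\le p+q/4$ and $\omega p(2\nu+1/\nu)\le\nu$, we find

$$
-\ell(SX)\ge2\nu(1-\omega b)+\omega\nu q-\frac{\omega p}\nu\ge\nu\Big(1+\frac{\omega q}2\Big)\ge\nu\sqrt{2\omega q}. \tag{3.8}
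$$

It remains to bound $h(SX)$. For any $n\times n$ matrix $F$,

$$
\|X^*FX\|_F^2=\operatorname{tr}(F^*XX^*F\,XX^*)\le\|F\|^2q.
$$

The definition of $G$ and $b\le q$ then give

$$
\|SX\|_G^2\le2\|X^*JSX\|_F^2+\|SX\|_F^2\le3q\|S\|^2.
$$

By (3.4), $\|G\|=\|G^{-1}\|\le2\|X\|^2+1\le3\sqrt q$, so $\|SR\|_G^2\le9q\|S\|^2\rho^2$. Thus $h(SX)^2\le48q/\nu^2$. Together with (3.6) and (3.8), this yields $h(Y_*)^2\ge\omega\nu^4/96$, which is the claim. ∎

The second lemma bounds the nonlinear terms with an absolute constant.

**Lemma 3.4.** *Let $X$ be feasible with $\gamma>0$. Then $|\ell(Y)|\le4h(Y)$ for all $Y$. If $h(Y)\le1/10$, the range of $X+Y$ has a normalised basis $X'$, and*

$$
\gamma^{-2}\rho(X')^2+\omega b(X')\le1+\ell(Y)+21\,h(Y)^2. \tag{3.9}
$$

*Proof.* Again take $\gamma=1$, and write $h=h(Y)$ and

$$
T^{-1}Y=\begin{pmatrix}Y_1\\Y_2\end{pmatrix},\qquad T^{-1}\mathcal LY=\begin{pmatrix}L_1\\L_2\end{pmatrix},\qquad T^{-1}R=\begin{pmatrix}0\\R_2\end{pmatrix}.
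$$

The squared Frobenius norms of $Y_1,Y_2,L_1,L_2$ sum to $h^2$, and $\|R_2\|_F=\rho\le1$. The matrix $F_1=L_2-R_2Y_1$ satisfies $\|F_1\|_F\le\sqrt2h$, and

$$
\ell(Y)=2\operatorname{Re}\operatorname{tr}R_2^*F_1+2\omega\operatorname{Re}\operatorname{tr}X^*X_\perp Y_2.
$$

By (3.4), $\|X_\perp\|^2\le b+1\le2b$. Hence $|\ell(Y)|\le2\sqrt2(\rho+1-\rho^2)h\le4h$.

Now let $h\le1/10$ and $\Gamma=Y_2(I+Y_1)^{-1}$. Then

$$
\|(I+Y_1)^{-1}\|\le\tfrac{10}9,\qquad\|\Gamma\|_F\le\tfrac{10}9h,\qquad(1-\|\Gamma\|^2)^{-1}\le1+\tfrac54h^2.
$$

A normalised basis of the new range and a corresponding complement are

$$
X'=(X+X_\perp\Gamma)(I-\Gamma^*\Gamma)^{-1/2},\qquad X_\perp'=(X\Gamma^*+X_\perp)(I-\Gamma\Gamma^*)^{-1/2}.
$$

Apply $[-\Gamma\ \ I]\,T^{-1}$, which annihilates $X+Y$, to the identity $B(X+Y)=(X+Y)M+R+\mathcal LY$. This gives

$$
\rho(X')=\big\|(I-\Gamma\Gamma^*)^{-1/2}F(I-\Gamma^*\Gamma)^{-1/2}\big\|_F,\qquad F=(R_2+L_2-\Gamma L_1)(I+Y_1)^{-1}.
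$$

The remainder

$$
F-R_2-F_1=-(\Gamma L_1+F_1Y_1)(I+Y_1)^{-1}
$$

has Frobenius norm at most $3h^2$. Therefore $\|F-R_2\|_F\le1.72h$, $\|F\|_F^2\le1.38$ and

$$
\|F\|_F^2\le\rho^2+2\operatorname{Re}\operatorname{tr}R_2^*F_1+9h^2.
$$

It follows that

$$
\rho(X')^2\le(1+\tfrac54h^2)^2\|F\|_F^2\le\rho^2+2\operatorname{Re}\operatorname{tr}R_2^*F_1+13h^2. \tag{3.10}
$$

Similarly, $\|\Gamma-Y_2\|_F=\|\Gamma Y_1\|_F\le\frac{10}9h^2$ gives

$$
\|X+X_\perp\Gamma\|_F^2\le b+2\operatorname{Re}\operatorname{tr}X^*X_\perp Y_2+6bh^2.
$$

The left-hand side is also at most $(1+\sqrt2/9)^2b\le1.34b$. Thus

$$
b(X')\le(1+\tfrac54h^2)\|X+X_\perp\Gamma\|_F^2\le b+2\operatorname{Re}\operatorname{tr}X^*X_\perp Y_2+8bh^2. \tag{3.11}
$$

Adding $\omega$ times (3.11) to (3.10) and using $\rho^2+\omega b=1$ proves (3.9). ∎

The third lemma shows that a small residual inside the cone identifies the correct part of the spectrum.

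**Lemma 3.5.** *Let $X$ be feasible and $Q=D^{-1}X$. Then $\sigma_{\min}(Q)\ge1$, and there is a matrix $\Lambda$ similar to $A|_{\mathcal V}$ such that*

$$
\|AQ-QM\|_F+\|M-\Lambda\|_F\le C\sqrt p\,\gamma,\qquad \operatorname{sep}\cdot\operatorname{dist}(\operatorname{range}Q,\mathcal V)\le Cp\,\gamma.
$$

*Proof.* For $a\in\mathbb C^p$ we have $\|a\|^2=\|U^*Xa\|^2-\|\Pi Xa\|^2$. Since $U^*Q=U^*X$, this gives $\|Qa\|\ge\|a\|$. Next, $AQ-QM=D^{-1}R$ and

$$
\|R\|_F\le\|X_\perp\|\rho\le\sqrt{2/\omega}\,\gamma\le C\sqrt p\,\gamma.
$$

Write $Xa=v+w$ with $v=PXa$. The second inequality in (3.2) gives

$$
\|a\|^2=(v+w)^*J(v+w)\le\|v\|^2+2\|v\|\|w\|-\nu\|w\|^2\le\frac2\nu\|v\|^2.
$$

So $PX$ is a basis of $D\mathcal V$ with $\sigma_{\min}(PX)\ge\sqrt{\nu/2}$. Define $\Lambda$ by $BPX=PX\Lambda$. Then $\Lambda$ is similar to $A|_{\mathcal V}$, and the identity $PX(\Lambda-M)=PR$ gives the bound on $M-\Lambda$.

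Finally, define $\Xi:D\mathcal V\to D\mathcal W$ by $\Xi PX=(I-P)X$. Then

$$
(B\Xi-\Xi B)PX=(I-P)\big(R-X(\Lambda-M)\big).
$$

Since $\|X\|\le\omega^{-1/2}$, the map $\Xi_0=D^{-1}\Xi D:\mathcal V\to\mathcal W$ satisfies $\|A\Xi_0-\Xi_0A\|_F\le Cp\gamma$. The range of $Q$ is $\{v+\Xi_0v:v\in\mathcal V\}$, whose distance from $\mathcal V$ is at most $\|\Xi_0\|$. The definition of $\operatorname{sep}$ completes the proof. ∎

*Proof of Theorem 3.2.* Let $X$ be feasible with $\gamma>0$. For later use, we allow any correction $Y$ in place of $Y_*$ such that

$$
\ell(Y)=-2h(Y)^2,\qquad h(Y)^2\ge\tfrac34h(Y_*)^2. \tag{3.12}
$$

By Lemma 3.4, $h(Y)\le2$, so (3.9) applies to $Y/21$. With Lemma 3.3, the result $X'$ of Step 4 satisfies

$$
e:=\gamma^{-2}\rho(X')^2+\omega b(X')\le1-\frac{h(Y)^2}{21}\le1-\frac{\nu^6}{8064\,p}\le\eta^2.
$$

In particular $X'$ is feasible, and

$$
\frac{\gamma(X')^2}{\gamma^2}=\frac{e-\omega b(X')}{1-\omega b(X')}\le e\le\eta^2.
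$$

Step 5 can only decrease $\gamma$, so (3.7) follows by induction.

At $X=U$ we have $G=I$ and $R=t^{-1}\Pi AU$, whence $\gamma^{(0)}\le\sqrt{3/2}\,r/t$. Lemma 3.5 now gives (a), (b) and (c).

For (d), a normalised basis of $D\mathcal V$ has $\omega b\le\omega p/\nu<1/3$ by (3.2). All nearby subspaces therefore have feasible bases. On them, $\gamma$ is a Lipschitz function that vanishes at $D\mathcal V$. By (c), the distances $d_k=\operatorname{dist}(\operatorname{range}Q^{(k)},\mathcal V)$ tend to zero. For large $k$, (2.1) and Step 5 give $\gamma^{(k+1)}=O(d_k^2)$. Lemma 3.5 then gives $d_{k+1}=O(d_k^2)$, with a constant depending on $A$. ∎

### 3.3 Unknown angles and iterative solves

It is enough to know a lower bound on the margin between the two angles.

**Corollary 3.6.** *Let $\alpha_*$ be the maximum of $\theta$ on $\mathcal V$ and $\beta_*$ its minimum on $\mathcal W$. Suppose that we know $\delta>0$ with $\beta_*-\alpha_*\ge3\delta$. Then fewer than $\pi/(2\delta)$ runs of at most $k$ steps produce an iterate satisfying Theorem 3.2(a)–(c), with $\nu$ replaced by $\sin\delta$ and $C$ depending only on $\delta$.*

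*Proof.* Run the algorithm with $(\alpha,\beta)=(j\delta,(j+1)\delta)$ for every $j\ge1$ with $(j+2)\delta\le\pi/2$. In each run $\nu\ge\sin\delta$. Discard a run if Step 4 fails to give a feasible matrix or if (3.7) fails, and return the surviving run with the smallest $j$.

The index $j_*=\max(1,\lceil\alpha_*/\delta\rceil)$ is among those tried and satisfies Assumption 1, so its run survives. The selected index is thus at most $j_*$, and the second inequality in (3.2) holds for it. The proof of Lemma 3.5 uses only this inequality and bounds on $\|P\|$ and $\|I-P\|$. These bounds follow from $\|P\|\le\|D\|\|D^{-1}\|/\sin3\delta$, since the angle between $\mathcal V$ and $\mathcal W$ is at least $3\delta$. ∎

The method can also be run without any factorisation.

**Corollary 3.7.** *Let Assumption 1 hold with known $\alpha,\beta$, and let $\|A\|\le1$ and $0<\varepsilon<1$. The errors in Theorem 3.2(a) and (b) can be made at most $\varepsilon$ deterministically, using $O(np)$ storage and at most $C(\alpha,\beta,p)/\varepsilon$ products of $A$ or $A^*$ with a vector.*

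*Proof.* Constants in this proof depend on $\alpha$, $\beta$ and $p$. Omit Step 5, and minimise $\ell+h^2$ by conjugate gradients in the $G$-inner product, starting from $Y=0$. Each iterate minimises over a subspace, so

$$
\ell(Y)=-2h(Y)^2,\qquad h(Y)^2=h(Y_*)^2-h(Y-Y_*)^2.
$$

Thus (3.12) holds once the error in the norm $h$ has been halved.

The operator norm of $\mathcal L$ with respect to $\|\cdot\|_G$ is at most $2\|T^{-1}BT\|\le6\|B\|/\omega$, and $\gamma^{(k)}\le\gamma^{(0)}=O(1)$. The normal equations therefore have condition number $O((\gamma^{(k)})^{-2})$. By the standard square-root bound for conjugate gradients [11], $O(1/\gamma^{(k)})$ iterations halve the error. Each takes $O(p)$ products.

By Lemma 3.5 we may stop when $\gamma^{(k)}\le c\varepsilon$ for a suitable $c>0$. By (3.7), the sum of $1/\gamma^{(k)}$ over the preceding steps is at most $1/(c\varepsilon(1-\eta))$. ∎

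## 4. Sharpness and Lower Bounds

### 4.1 The angle condition

At $\alpha=\beta$ the problem becomes ill-posed. This remains true under the additional promise that all unwanted eigenvectors are almost orthogonal to the initial vector.

**Proposition 4.1.** *Let $0<\alpha<\pi/2$ and $m\ge2$. There are a unit vector $u\in\mathbb C^{2m}$ and a matrix $A_0$ with the following properties.*

*(a) $A_0$ has two invariant splittings with $p=1$ that satisfy the inequalities of Assumption 1 with $\beta=\alpha$. Their target eigenvalues are $+1$ and $-1$, and both have $\kappa=1/\sin2\alpha$.*

*(b) Every neighbourhood of $A_0$ contains matrices $A_+$ and $A_-$ with simple spectra that retain the respective splitting and target eigenvalue. All their other eigenvectors $x$ satisfy $\cos\theta(x)\le m^{-1/2}$.*

*Proof.* Decompose $\mathbb C^{2m}$ orthogonally into the lines of unit vectors $u,e$ and two subspaces $\mathcal F_\pm$ of dimension $m-1$. Put

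$$
v_\pm=u\cos\alpha\pm e\sin\alpha,\qquad \mathcal E_\pm=\operatorname{span}(v_\pm)\oplus\mathcal F_\pm,
$$

and let $A_0=\pm I$ on $\mathcal E_\pm$. The splittings $\mathcal V=\operatorname{span}(v_\pm)$, $\mathcal W=\mathcal F_\pm\oplus\mathcal E_\mp$ prove (a).

As an eigenbasis for $A_+$, take $v_+$, any basis of $\mathcal F_+$, and an orthonormal basis of $\mathcal E_-$ whose vectors all have inner product $m^{-1/2}$ with $v_-$. This is also an eigenbasis of $A_0$. Keep the eigenvalue of $v_+$ and perturb the others slightly so that all are distinct. The construction of $A_-$ is symmetric. ∎

No sequence converges to both $+1$ and $-1$, so no method can satisfy Theorem 3.2(b) when $\alpha=\beta$ is allowed. Taking $\alpha\le\pi/4$ shows that the radius in Proposition 2.1 is optimal for every $\kappa\ge1$.

### 4.2 Ordinary shifted solves

Consider a deterministic algorithm that is given $u$ and makes $k$ adaptive queries. In each query it chooses a vector $f$, and possibly a shift $z\in\mathbb C$, and requests one of

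$$
Af,\qquad A^*f,\qquad (A-zI)^{-1}f,\qquad (A^*-zI)^{-1}f.
$$

All other computation is free, and the output is a number $\mu$. This model contains classic and two-sided RQI, PRQI, and rational Krylov methods with deterministic shifts.

**Theorem 4.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\theta\le1/2$, $k\ge1$ and $n\ge C_0k\log(k/\theta)$, and let $u\in\mathbb C^n$ be a unit vector. For every deterministic algorithm as above, there is a matrix $A$ with $\|A\|\le1$ such that*

- *no shift used by the algorithm gives a singular system;*
- *$A$ has a simple eigenvalue $\lambda$ whose right and left eigenvectors are both within angle $\theta$ of $u$;*
- *the output satisfies $|\mu-\lambda|\ge c_0\theta^2/(k\log(k/\theta))$.*

*Proof.* By rescaling, it suffices to construct $A$ with $\|A\|\le5$. For an integer $s\ge2$ put

$$
m=2k(s+1),\qquad a=\frac{\theta}{4\sqrt m},\qquad g=\frac{a^2}{8k},\qquad\delta=2^{1-s}.
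$$

Choose $s=O(\log(k/\theta))$ so that $3k\delta\le\theta g/100$. The construction needs $n\ge m+2k+1$. We hide the eigenvalue at the far end of a tridiagonal chain, and answer each query while revealing only $s+1$ further links.

*Step 1: the chain.* Given orthonormal vectors $u_0=u,u_1,\dots,u_m$, let $H$ be zero on their orthogonal complement and real symmetric tridiagonal on their span. Its off-diagonal entries are $a,1,\dots,1$, and its diagonal is zero except for the last entry.

For real $|\zeta|\le2a^2$, the first $m$ rows of $(H-\zeta I)\xi=0$ with $\xi_0=1$ read

$$
\xi_1=\zeta/a,\qquad \xi_2=\zeta\xi_1-a,\qquad \xi_{l+1}=\zeta\xi_l-\xi_{l-1}\quad(2\le l<m).
$$

By induction, for $1\le l\le m$ we have $|\xi_l|\le3a$, and $|\xi_l|$ differs by at most $3la^3\le a/20$ from $a$ if $l$ is even, and from $|\zeta|/a$ if $l$ is odd. In particular, the angle between $\xi$ and $u$ is at most $3a\sqrt m=3\theta/4<\pi/4$.

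Since $m$ is even, any $\lambda_0\in[-a^2,a^2]$ becomes an eigenvalue when the last diagonal entry is set to $\lambda_0-\xi_{m-1}/\xi_m$, with $\xi$ computed for $\zeta=\lambda_0$. This entry has modulus at most $2$, so $\|H\|\le4$. Two orthogonal vectors cannot both make an angle below $\pi/4$ with $u$. Hence $\lambda_0$ is the only eigenvalue of the tridiagonal block in $[-2a^2,2a^2]$.

*Step 2: the invariant.* After $j$ queries we will have chosen $u_0,\dots,u_d$, where $d=j(s+1)$, and a subspace $\mathcal K$ containing them. All later chain vectors will be orthogonal to $\mathcal K$. The current matrix is

$$
A=H+\Delta+E,
$$

where the ranges of $\Delta$, $E$ and their adjoints lie in $\mathcal K$, and $\|E\|\le2j\delta$. The matrix $\Delta$ is a sum of at most $j$ terms $z_le_le_l^*$ with $|z_l|\le3+j/k$. The $e_l$ are orthonormal and orthogonal to the chain.

On $\mathcal K\cap u_d^\perp$, both $A$ and $A^*$ take values in $\mathcal K$ and do not depend on how $H$ is completed. We maintain subspaces $\mathcal Y,\mathcal Y'\subset\mathcal K\cap u_d^\perp$ such that:

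1. the answers so far satisfy their defining equations for every matrix that agrees with $A$ on $\mathcal Y$ and whose adjoint agrees with $A^*$ on $\mathcal Y'$;
2. $\mathcal Y$ contains no eigenvector of $A$, and $\mathcal Y'$ contains no eigenvector of $A^*$.

Adding a term $x_1x_2^*$ with $x_1\perp\mathcal Y'$ and $x_2\perp\mathcal Y$ preserves both properties. Every modification below consists of such terms. Initially $\mathcal K=\operatorname{span}(u)$, while $\Delta$, $E$, $\mathcal Y$ and $\mathcal Y'$ are zero.

*Step 3: answering query $j+1$.* By symmetry, assume that the query involves $A$ rather than $A^*$. Add $f$ to $\mathcal K$. Choose orthonormal vectors $u_{d+1},\dots,u_{d+s+1},e$ in $\mathcal K^\perp$, and put

$$
\mathcal K'=\mathcal K+\operatorname{span}(u_{d+1},\dots,u_{d+s}).
$$

At this point $Ae=A^*e=0$. After the query, $\mathcal K$ is replaced by $\mathcal K'+\operatorname{span}(u_{d+s+1},e)$.

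A product with $f\in\mathcal Y$, or a solve with $f\in(A-zI)\mathcal Y$, is answered from $A|_{\mathcal Y}$. Otherwise we enlarge $\mathcal Y$ by one vector $y$, as follows.

*Product.* Take $y=f$, and let $x$ be the normalised component of $f$ orthogonal to $\mathcal Y$. Add $\delta ex^*$ to $E$ and return $Af$. Every vector in $y+\mathcal Y$ is orthogonal to $e$ while its image is not, so property 2 persists.

*Solve with $|z|\le3+(j+1)/k$.* By property 2, $(A-zI)^*$ is injective on $\mathcal Y'$. Hence there is $y_0\in(A-zI)^*\mathcal Y'\subset\mathcal K$ such that

$$
x=f-(A-zI)y_0\perp\mathcal Y'.
$$

Add $zee^*$ to $\Delta$ and $\tau^{-1}xe^*$ to $E$, where $\tau>0$ is so large that $\|x\|/\tau\le\delta$. Then $y=y_0+\tau e$ satisfies $(A-zI)y=f$, and we return it.

*Solve with $|z|>3+(j+1)/k$.* The compression of $A$ to $\mathcal K'$ has norm at most $3+j/k+2j\delta<|z|$. Solving the compressed system gives $y_0\in\mathcal K'$ with

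$$
(A-zI)y_0=f+c_su_{d+s+1},\qquad c_l=u_{d+l}^*y_0.
$$

For $2\le l\le s$ we have $c_{l-1}+c_{l+1}=zc_l$, with $c_{s+1}=0$. Since $|z|>3$, backward induction gives $|c_{l-1}|\ge2|c_l|$. If $c_s\ne0$, add $-(c_s/c_1)u_{d+s+1}u_{d+1}^*$ to $E$. This term has norm at most $\delta$.

Now $(A-zI)y_0=f$, so $y_0\notin\mathcal Y$. Choose $x\in\mathcal K'$ with $x\perp\mathcal Y$ and $x^*y_0=1$. Add $\tau zex^*$ to $E$, where $\tau>0$ is so small that this term has norm at most $\delta$. Again $y=y_0+\tau e$ satisfies $(A-zI)y=f$, and we return it.

To check property 2 after either kind of solve, suppose that $A(y+y_1)=\zeta(y+y_1)$ with $y_1$ in the old $\mathcal Y$. Comparing components along $e$ gives $\zeta=z$. Then $f=-(A-zI)y_1$, which was excluded.

*Step 4: completing the matrix.* Once $\mu$ has been returned, choose the remaining chain vectors. Choose a real $\lambda_0$ with

$$
a^2/2\le|\lambda_0|\le a^2,\qquad \lambda_0\operatorname{Re}\mu\le0,\qquad |\lambda_0-z_l|\ge g\ \text{ for all } l.
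$$

This is possible because the last condition excludes a set of length at most $2kg=a^2/4$. Complete $H$ as in Step 1. Then $N=H+\Delta$ is normal with $\|N\|\le4$, and $\lambda_0$ is a simple eigenvalue at distance at least $g$ from the rest of its spectrum.

Suppose that $A-zI$ is singular, where this matrix or its adjoint occurred in a query. Let the columns of $V_1$ and $V_2$ be bases of $\ker(A-zI)$ and $\ker(A-zI)^*$. By property 2 there are matrices $W_1,W_2$, with columns orthogonal to $\mathcal Y$ and $\mathcal Y'$ respectively, such that $W_1^*V_1=I$ and $V_2^*W_2=I$.

Then $A-zI+\tau W_2W_1^*$ is invertible for every $\tau\ne0$. Indeed, if $x$ is in its kernel, multiplication by $V_2^*$ gives $W_1^*x=0$. Hence $x\in\operatorname{range}V_1$, and so $x=0$. Treating the finitely many shifts in turn with sufficiently small $\tau$ makes all queried systems nonsingular, at a total cost of at most $\delta$ in $\|E\|$. By property 1, the algorithm run on the final matrix $A=N+E$ receives exactly the answers above.

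*Step 5: the eigenvalue.* We have $\|E\|\le3k\delta\le\theta g/100$. On the circle of radius $g/2$ about $\lambda_0$, the resolvent of $N$ has norm at most $2/g$. A Neumann series shows that the Riesz projectors of $A$ and $N$ for this circle differ by at most $\theta/49$ in norm.

The circle therefore encloses one simple eigenvalue $\lambda$ of $A$. Its right and left eigenvectors are within $\theta/4$ of $\xi$, and thus within $\theta$ of $u$. By the Bauer–Fike theorem $|\lambda-\lambda_0|\le\|E\|$, so

$$
|\mu-\lambda|\ge\frac{a^2}4=\frac{\theta^2}{128\,k(s+1)}.\qquad∎
$$

The complementary invariant subspace of $\lambda$ is the orthogonal complement of its left eigenvector. The matrices in Theorem 4.2 therefore satisfy Assumption 1 with $\alpha=\theta$ and $\beta=\pi/2-\theta$. For this class, with $\theta$ fixed, $\|A\|\le1$ and $n$ unrestricted, the deterministic worst-case cost of eigenvalue accuracy $\varepsilon$ is as follows.

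| Operations available | Number of operations |
|---|---|
| Products with $A$ and $A^*$ | $O(1/\varepsilon)$ |
| Products and shifted solves with $A$ and $A^*$ | $\Omega(\varepsilon^{-1}/\log(1/\varepsilon))$ |
| Products and solves with the dilation (1.1) | $O(\log(1/\varepsilon))$ |

## 5. Conclusion

For an arbitrary matrix, an approximate invariant subspace can be refined at a rate independent of the spectrum, provided it is closer to the target than to a complementary invariant subspace by a known margin. The inequality between the angles cannot be weakened. The imaginary shift of [6] remains effective without normality once it is applied to a Hermitian dilation and combined with an indefinite inner product. For deterministic methods, this reduces the worst-case number of solves exponentially compared with ordinary shift-and-invert.

Several questions remain. The step length and the constant in (3.7) were chosen to keep the proof short, and we have not tested the method numerically. We do not know whether the factor $p$ in the rate is necessary. Finally, the proof of Theorem 4.2 places eigenvalues near the chosen shifts, so it does not cover randomised algorithms.
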